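# On the Heuristic Degrees of Freedom of Best Subset Selection: A Short Proof for the Orthogonal Null Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria for best subset selection (BS) require its effective degrees of freedom (edf), which is usually unavailable in closed form. Tian, Hurvich, and Simonoff (2019) replaced it with a heuristic degrees of freedom (hdf). Their main theorem relates the two quantities for $p$ orthogonal predictors, Gaussian errors and a null true model, when the subset size $k$ is proportional to $p$. We give a short proof of that theorem and its corollary. Both follow from one tangent-line inequality for the integrated $\chi^2_1$ quantile function, with no quantile expansion, variance integral or limit theorem. In the same orthogonal Gaussian null setting, the argument improves the remainder from $O(\log(p)/p)$ to a number in $[0,1/p]$. It also shows that hdf exceeds edf by less than two, and is never below it, for all $1\le k\le p$. Their ratio therefore tends to one as $k\to\infty$, without the boundedness hypothesis of the original corollary.

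## 1 Introduction

Consider observations generated by

$$
y=\mu+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I),
$$

where the non-random mean $\mu\in\mathbb R^n$ is to be fitted using a fixed matrix $X\in\mathbb R^{n\times p}$. Throughout, $X$ is orthogonal, meaning that $X^TX=I_p$, and we write $z=X^Ty$.

### 1.1 Best subset selection

Best subset selection (BS) of size $k$ minimizes $\|y-X\beta\|_2^2$ over vectors $\beta$ with at most $k$ non-zero entries. For orthogonal $X$, it is least squares (LS) on the $k$ predictors with the largest $|z_i|$. Following Efron (1986), the complexity of a fitting rule $\hat\mu$ is measured by its effective degrees of freedom,

$$
\text{edf}(\hat\mu)=\frac1{\sigma^2}\sum_{i=1}^n\text{cov}(\hat\mu_i,y_i). \tag{1}
$$

We write $\text{df}_C(k)$ for the edf of BS. Janson et al. (2015) showed that it can be far from $k$. For orthogonal $X$ and $\mu=0$, Ye (1998) identified it as the expected sum of the $k$ largest of $p$ independent $\chi^2_1$ variables.

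### 1.2 Heuristic degrees of freedom and earlier work

The Lagrangian version of BS (LBS) minimizes $\frac12\|y-X\beta\|_2^2+\lambda\|\beta\|_0$. It is LS on the predictors with $z_i^2\ge2\lambda$, and Tibshirani (2015) computed its edf, $\text{df}_L(\lambda)$, in closed form. Tian et al. (2019) took $\lambda_k^\star$ to be the penalty at which LBS retains $k$ predictors on average, and defined

$$
\text{hdf}(k)=\text{df}_L(\lambda_k^\star).
$$

Their main theorem (Theorem 2 of that paper) expands $\text{hdf}(k)$ around $\text{df}_C(k)$ when $\mu=0$ and $k=\lfloor px\rfloor$, with $x\in(0,1)$ fixed. Their Corollary 2.1 concludes that $\text{df}_C(k)/\text{hdf}(k)\to1$, provided a certain standardized mean stays bounded. We know of no earlier proof of the expansion other than theirs.

Sums of upper order statistics have a long history. Hoeffding (1953) proved that the empirical distribution of the expected order statistics converges to the parent distribution when the latter has a finite mean. The limit of the ratio for fixed $x$ can be deduced from this, although without a rate. Finite-sample comparisons between such sums and their population versions appear in work on selection differentials (Burrows, 1972) and expected shortfall (Bartl and Eckstein, 2024).

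Two devices in our proof are known from other settings. The first writes the expected sum of the top $k$ observations as a Beta average of the integrated quantile function. It is used for prophet inequalities by Correa et al. (2017) when $k=1$, and by Molina et al. (2024) for general $k$. The second compares quantiles with those of an exponential law, as in van Zwet (1964) and Boucheron and Thomas (2012). We prove the forms that we need.

### 1.3 The structure and contributions of this paper

Section 2 states the results and compares the two proofs, and Section 3 concludes. The complete proof is in Supplemental Material Section A.1. For orthogonal $X$, Gaussian errors and $\mu=0$, the contributions are these.

- The theorem and its corollary are obtained by evaluating one elementary inequality at two different arguments.
- The expansion holds for every $2\le k\le p$, with a remainder in $[0,1/p]$.
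- The corollary holds without its extra hypothesis, and that hypothesis is itself shown to be true.

## 2 Justification of hdf

### 2.1 The result under a null true model

We keep the notation of Tian et al. (2019). Let $\tilde X_{(1)}\ge\dots\ge\tilde X_{(p)}$ be an ordered i.i.d. sample from $\chi^2_1$. When $\mu=0$, Ye's formula, which is rederived in Lemma 1, reads

$$
\text{df}_C(k)=E\left(\sum_{i=1}^k\tilde X_{(i)}\right). \tag{2}
$$

With $\tilde Q$ the $\chi^2_1$ quantile function, put $\tilde H(s)=-\tilde Q(1-s)$ for $0<s\le1$, and

$$
\tilde\sigma^2(s,t)=\int_s^t\!\!\int_s^t(\min(u,v)-uv)\,d\tilde H(u)\,d\tilde H(v).
$$

Define

$$
\tilde\sigma_p=\sqrt p\,\tilde\sigma\!\left(\frac1p,\frac kp\right),\qquad
\tilde\mu_p=-p\int_{1/p}^{k/p}\tilde H(u)\,du-\tilde H\!\left(\frac1p\right),\qquad
\tilde Y_p=\frac{\sum_{i=1}^k\tilde X_{(i)}-\tilde\mu_p}{\tilde\sigma_p}.
$$

The function $\tilde H$ is continuous and strictly increasing, and $0<\min(u,v)-uv<1$ on $(0,1)^2$. Hence $0<\tilde\sigma(s,t)<\infty$ for $0<s<t\le1$, and $\tilde Y_p$ is defined whenever $k\ge2$.

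**Theorem 1.** *Let $X$ be orthogonal and $\mu=0$. For all integers $2\le k\le p$,*

$$
\frac1{2p}\text{hdf}(k)=\frac1{2p}\text{df}_C(k)-\frac{\tilde\sigma_p}{2p}E(\tilde Y_p)+R_p,
\qquad 0\le R_p\le\frac1p, \tag{3}
$$

*where $R_p$ depends only on $p$.*

**Corollary 1.1.** *Let $X$ be orthogonal and $\mu=0$. For all integers $1\le k\le p$,*

$$
0\le\text{hdf}(k)-\text{df}_C(k)\le\frac{2(p-k)}{p+1}
\qquad\text{and}\qquad
1-\frac2k\le\frac{\text{df}_C(k)}{\text{hdf}(k)}\le1. \tag{4}
$$

*In particular, $\text{df}_C(k)/\text{hdf}(k)\to1$ whenever $k\to\infty$.*

Theorem 2 of Tian et al. (2019) is the identity in (3) for $k=\lfloor px\rfloor$ and $p\to\infty$, with the weaker estimate $R_p=O(\log(p)/p)$. Their Corollary 2.1 is the limit of the ratio in that regime, under the hypothesis $\limsup|E(\tilde Y_p)|<\infty$. Both are contained in the statements above.

**Remark.** That hypothesis always holds. By (3) and (4),

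$$
\tilde\sigma_pE(\tilde Y_p)=2pR_p-\{\text{hdf}(k)-\text{df}_C(k)\}\in[-2,2].
$$

If $k=\lfloor px\rfloor$ and $p$ is large, then $[1/p,k/p]\supset[x/4,x/2]$, so $\tilde\sigma_p\ge\sqrt p\,\tilde\sigma(x/4,x/2)$. Thus $E(\tilde Y_p)=O(p^{-1/2})$.

### 2.2 A discussion of the two proofs

Let $G(a)=-\int_0^a\tilde H(u)\,du$. This function is concave, and we let $D(a,b)$ be the amount by which its tangent at $a$ exceeds it at $b$. Our proof rests on the identities

$$
R_p=\tfrac12D(1/p,0),\qquad \text{hdf}(k)-\text{df}_C(k)=p\,E[D(k/p,B)],
$$

where in the second $k<p$ and $B\sim\text{Beta}(k,p-k)$. Both are controlled by the bound $0\le D(a,b)\le2(b-a)^2/a$. This bound holds because the $\chi^2_1$ density is $e^{-w/2}$ times a decreasing function.

The original proof has three lemmas, an auxiliary theorem and an auxiliary corollary. It expresses hdf through the normal quantile function and differentiates that expression to convert it to an integral. It then estimates the remainder with the quantile expansion of Fung and Seneta (2017). For the corollary, it also evaluates a double Stieltjes integral to bound $\tilde\sigma_p$. None of these calculations is needed here. The original further invokes a Gumbel limit and a central limit theorem of Csörgő et al. (1991), although these serve to motivate $\tilde Y_p$ and are not logically required for the expansion.

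We retain two steps from Tian et al. (2019): viewing hdf as an integrated quantile, and splitting that integral at $1/p$. Here the first comes directly from definition (1).

## 3 Conclusion and future work

For an orthogonal design with Gaussian errors and a null mean, LBS compares each predictor's p-value with a fixed cutoff. BS compares it with an independent random cutoff, and the choice $\lambda_k^\star$ gives the two cutoffs the same mean. The first-order difference between hdf and edf therefore vanishes, and what remains is bounded uniformly in $k$ and $p$.

The argument uses the fact that the $z_i^2$ are independent and identically distributed. We make no claim for general $\mu$ or for correlated predictors. It would be useful to know for which signals the difference between hdf and edf stays bounded.

---

# Supplementary Materials

## A Technical details

### A.1 Proof of Theorem 1 and its corollary

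Let $S(w)=P(\chi^2_1>w)$, and let $q=-\tilde H$ be its inverse on $(0,1]$. Put $G(a)=\int_0^aq(u)\,du$ for $0\le a\le1$. This is finite, since $q\ge0$ and $G(1)=E(\chi^2_1)=1$.

The only facts about order statistics that we use are standard. For $1\le k<p$, the $k$-th smallest of $p-1$ independent uniform variables on $(0,1)$ is a $\text{Beta}(k,p-k)$ variable $B$, and

$$
E(B)=\frac kp,\qquad \text{Var}(B)=\frac{k(p-k)}{p^2(p+1)}. \tag{5}
$$

**Lemma 1.** *Let $X$ be orthogonal, $\mu=0$ and $1\le k\le p$. Then (2) holds and $\text{hdf}(k)=pG(k/p)$. If $k<p$, then also $\text{df}_C(k)=pE[G(B)]$.*

*Proof.* Since $z\sim\mathcal N(0,\sigma^2I_p)$, the p-values $U_i=S(z_i^2/\sigma^2)$ are independent and uniform, and $z_i^2/\sigma^2=q(U_i)$. The LS fit on a data-dependent set $A$ of predictors satisfies $\hat\mu^Ty=\sum_{i\in A}z_i^2$. As $E(y)=0$, definition (1) becomes

$$
\text{edf}(\hat\mu)=\sum_{i=1}^pE\big[q(U_i)\,\mathbf 1(i\in A)\big]. \tag{6}
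$$

For BS, this is (2).

LBS retains predictor $i$ when $U_i\le a$, where $a=S(2\lambda/\sigma^2)$. Its expected size is $pa$, and by (6) its edf is $pG(a)$. At $\lambda_k^\star$ we have $a=k/p$, so $\text{hdf}(k)=pG(k/p)$.

Now let $k<p$, and let $B_i$ be the $k$-th smallest of $\{U_j:j\ne i\}$. Almost surely, BS retains predictor $i$ exactly when $U_i<B_i$. Since $B_i$ is independent of $U_i$, conditioning on it shows that the $i$-th term of (6) equals $E[G(B_i)]=E[G(B)]$. ∎

**Lemma 2.** *For $0<a\le1$ and $0\le b\le1$, let $D(a,b)=G(a)+q(a)(b-a)-G(b)$. Then*

$$
0\le D(a,b)\le\frac{2(b-a)^2}{a}.
$$

*Proof.* The $\chi^2_1$ density $f(w)=(2\pi w)^{-1/2}e^{-w/2}$ satisfies $f(w+s)\le e^{-s/2}f(w)$ for $s\ge0$. Integrating over $w>t$ gives $S(t+s)\le e^{-s/2}S(t)$. For $0<u\le v\le1$, take $t=q(v)$ and $s=q(u)-q(v)$. Then $u\le e^{-s/2}v$, that is,

$$
0\le q(u)-q(v)\le2\log(v/u).
$$

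Apply this to $D(a,b)=\int_b^a\{q(u)-q(a)\}\,du$, reversing both the limits and the sign of the integrand if $b>a$. In either case, with $0\log0=0$,

$$
0\le D(a,b)\le2\int_b^a\log\frac au\,du=2\left(b\log\frac ba-b+a\right)\le\frac{2(b-a)^2}{a}.
$$

The last step uses $b\log(b/a)\le b(b/a-1)$. ∎

**Proof of Theorem 1.** By (2), $\text{df}_C(k)-\tilde\sigma_pE(\tilde Y_p)=\tilde\mu_p$. By definition, $\tilde\mu_p=pG(k/p)-pG(1/p)+q(1/p)$. Lemma 1 therefore gives

$$
R_p=\frac{\text{hdf}(k)-\tilde\mu_p}{2p}
=\frac12\left\{G\!\left(\frac1p\right)-\frac1p\,q\!\left(\frac1p\right)\right\}
=\frac12D\!\left(\frac1p,0\right).
$$

By Lemma 2, this lies in $[0,1/p]$. ∎

**Proof of Corollary 1.1.** If $k=p$, both degrees of freedom equal $p$. Otherwise put $a=k/p$. Since $E(B)=a$, the linear term of $D(a,B)$ has mean zero, and Lemma 1 gives

$$
\text{hdf}(k)-\text{df}_C(k)=p\{G(a)-E[G(B)]\}=p\,E[D(a,B)].
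$$

By Lemma 2 and (5), this lies between $0$ and $2p\,\text{Var}(B)/a=2(p-k)/(p+1)$.

Finally, $q$ is decreasing, so $G(a)\ge aG(1)=a$, and hence $\text{hdf}(k)\ge k$. Dividing the first part of (4) by $\text{hdf}(k)$ gives the second. ∎
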